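# On the Simulation Cost of Support Regions and Profile Likelihoods in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Geyer (1992) proved that Monte Carlo approximations to a log likelihood, its profiles and its level sets (support regions) converge. We determine how many simulations these objects require, in the worst case over $d$-dimensional exponential families with a compact convex parameter set, when the model is accessible only through exact draws from its members. Accuracy $\epsilon$ means relative Hausdorff error in the support region, or in the hypograph cut off at a fixed depth. Let $B$ bound the range of the log likelihood, and fix the number $k$ of linear parameters of interest. Up to powers of $\log(dB/\epsilon)$, a support region costs $\epsilon^{-2}+d\epsilon^{-(k+1)/2}$ draws, and a profile likelihood with $k<d$ costs $\epsilon^{-2}+d\epsilon^{-(k+2)/2}$. For fixed $d$ and $B$, the cost of the full likelihood is of exact order $\epsilon^{-2}+\epsilon^{-(d+1)/2}\log(1/\epsilon)$, and the ordinary Monte Carlo likelihood attains it with a suitable importance distribution. No moment or curvature conditions are imposed. For $k\ge2$, no finite number of draws guarantees small error in the supremum norm.

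## 1 Likelihood Inference by Simulation

### 1.1 Exponential Families

Consider one observation from an exponential family with a $d$-dimensional canonical statistic. After subtracting the observed value of the statistic, we may take the sample space to be $\mathbb R^d$ and the observation to be $0$. For a base measure $\mu$, the unnormalized densities, normalizer and log likelihood are
$$h_\theta(t)=e^{\theta\cdot t},\qquad c(\theta)=\int h_\theta\,d\mu,\qquad l(\theta)=-\log c(\theta).$$
The distribution $P_\theta$ has density $f_\theta=h_\theta/c(\theta)$. The parameter set $\Theta$ is a convex body (compact and convex, with nonempty interior) on which $0<c<\infty$. By Fatou's lemma $l$ has a maximizer $\hat\theta$ in $\Theta$. The function
$$D(\theta)=l(\hat\theta)-l(\theta)$$
is convex and lower semicontinuous. Our only quantitative assumption is that $D\le B$ on $\Theta$.

A *procedure* knows $\Theta$ and $B$ but not $\mu$. At each step it chooses a point $\theta$ with $c(\theta)<\infty$, using all earlier results, and receives a fresh draw from $P_\theta$. Its cost is the number of draws, and other computation is not counted. Treating the base measure as the unknown in a Monte Carlo problem follows Kong et al. (2003).

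### 1.2 Support Regions and Profile Likelihoods

Let the parameter of interest be $\phi=A\theta$, where $A$ is a known linear map onto $\mathbb R^k$. The profile log likelihood, with its maximum set to zero, is $-F$, where
$$F(\phi)=\min\{D(\theta):\theta\in\Theta,\ A\theta=\phi\}.$$
Fix a depth $\gamma>0$. The support region and the truncated hypograph are the convex bodies
$$\mathcal S=\{\phi:F(\phi)\le\gamma\},\qquad \mathcal H=\{(\phi,y):-\gamma\le y\le-F(\phi)\}.$$

For a compact convex set $E$, write $\sigma_E(u)=\max_{z\in E}u\cdot z$ and $w_E(u)=\sigma_E(u)+\sigma_E(-u)$. A compact convex set $\hat E$ is an *$\epsilon$-approximation* of $E$ if
$$|\sigma_{\hat E}(u)-\sigma_E(u)|\le\epsilon\,w_E(u)\quad\text{for all }u. \tag{1}$$
This condition is affine invariant. For $E=\mathcal S$ it says that, for every linear combination of the parameters of interest, both ends of the likelihood interval are correct to a fraction $\epsilon$ of its length. For $E=\mathcal H$ it is a quantitative form of hypoconvergence.

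Let $N_{\mathcal S}$ and $N_{\mathcal H}$ be the least numbers of draws that suffice to return an $\epsilon$-approximation of $\mathcal S$ and of $\mathcal H$ with probability at least $2/3$, for every $\Theta$, $A$ and $\mu$ with the given $d$, $k$ and $B$.

Throughout, $B\ge2\gamma+1$ and $\Lambda=\log(dB/\epsilon)$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve constants depending only on $k$ and $\gamma$, and $\epsilon$ is smaller than such a constant.

### 1.3 The Number of Simulations

Monte Carlo likelihood was developed by Geyer and Thompson (1992). Geyer (1992, Theorems 1, 5 and 6) proved convergence of the likelihood, its profiles and its level sets for general normalized families. Those theorems give no sample size. His central limit theorem, like those of Riou-Durand and Chopin (2018), concerns the maximizer in a fixed model.

Finite-sample results are available for related problems. Chatterjee and Diaconis (2018) and Block and Shetty (2026) treat a single normalizer. Micaletto (2026) treats finitely many distributions in terms of their overlaps. Kolmogorov (2018), Harris and Kolmogorov (2020) and Guo et al. (2026) give upper and lower bounds for one-parameter Gibbs families, in the sampling model used here. Papaspiliopoulos et al. (2026) study estimation of a marginal likelihood as a function. To our knowledge, the cost of profiles and support regions in multiparameter families has not been determined.

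Theorems 1 to 4 give the following orders.

| Object | Number of draws | Bounds agree up to |
|---|---|---|
| Support region, $k\le d$ | $\epsilon^{-2}+d\,\epsilon^{-(k+1)/2}$ | powers of $\Lambda$ in the second term |
| Profile likelihood, $k<d$ | $\epsilon^{-2}+d\,\epsilon^{-(k+2)/2}$ | powers of $\Lambda$ in the second term |
| Full likelihood, $k=d$ | $\epsilon^{-2}+\epsilon^{-(d+1)/2}\log(1/\epsilon)$ | constants depending on $d,\gamma,B$ |

Thus the number of nuisance parameters enters almost linearly. For fixed $d$ and $B$, the usual Monte Carlo rate $n^{-1/2}$ is attainable uniformly over families in exactly these cases: support regions for one or two parameters, profiles for one parameter, and full likelihoods for one or two parameters. Theorem 5 shows that in the supremum norm there is no uniform rate at all when $k\ge2$.

## 2 Comparison and Maximization

### 2.1 Comparing Two Parameter Points

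Let $H(\theta,\theta')$ be the Hellinger distance, $H^2=1-\int\sqrt{f_\theta f_{\theta'}}\,d\mu$, and put
$$J=D(\theta)+D(\theta')-2D\big((\theta+\theta')/2\big).$$
Since $\sqrt{h_\theta h_{\theta'}}=h_{(\theta+\theta')/2}$,
$$H^2=1-e^{-J/2}\le J/2. \tag{2}$$
This identity lets convex geometry take the place of moment conditions.

Put $\Gamma=2\gamma+1$. Call two points *close* if they lie in a convex subset of $\Theta$ and, at both, $D$ is within $\Gamma$ of its infimum over that subset. Following Bennett (1976), define
$$a=E_{\theta'}\min\{1,e^{(\theta-\theta')\cdot T}\},\qquad b=E_\theta\min\{1,e^{(\theta'-\theta)\cdot T}\}. \tag{3}$$
Then $a/b=c(\theta)/c(\theta')$. By Cauchy–Schwarz, $\int\min(f_\theta,f_{\theta'})\,d\mu\ge e^{-J}/2$. Hence for close points $a,b\ge\beta$, where $\beta=e^{-3\Gamma}/2$.

**Lemma 1** *Let $\theta,\theta'\in\Theta$. Given a precision $\tau\in(0,1]$ and a confidence parameter $\xi\ge1$, at most $C\xi/\tau$ draws produce $R(\theta,\theta')\in(-\infty,\infty]$ such that, with probability at least $1-4e^{-\xi}$,*

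(a) *$R$ is finite if the points are close;*

(b) *if $R$ is finite, then $|R-D(\theta)+D(\theta')|\le H(\theta,\theta')\sqrt\tau+\tau$.*

PROOF. Put $\delta=D(\theta)-D(\theta')$ and $r=\sqrt{f_\theta/f_{\theta'}}$. The integrand defining $a$ is $\min(1,e^\delta r^2)$. It differs from $\min(1,e^\delta)$ by at most $2|r-1|$, so its variance is at most $8H^2$. The same holds for $b$. By Bernstein's inequality, with the stated probability the averages $\hat a,\hat b$ of $n$ draws both have error at most $4H\sqrt{\xi/n}+\xi/n$.

Take $n=\lceil C\xi/\tau\rceil$, so that these errors are at most $\beta/4$. Set $R=\log(\hat a/\hat b)$ if $\hat a,\hat b\ge\beta/2$, and $R=\infty$ otherwise. This gives (a). If $R$ is finite, then $a,b\ge\beta/4$, and (b) follows for large enough $C$. □

### 2.2 Constrained Maximization

We call a failure probability *negligible* if it can be made smaller than $e^{-C'\Lambda}$, for any prescribed $C'$, by increasing other constants. The lemmas below are used at most $C\Lambda^2\epsilon^{-k}$ times, so we may assume that all uses succeed, outside an event of probability $0.01$.

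The next method combines the center of gravity method (Levin, 1965) with multiplicative updating, as in probabilistic bisection (Horstein, 1963).

**Lemma 2** *Let $\Theta'\subset\Theta$ be a convex body and let $\epsilon/C\le\eta\le1$. With $O(d\Lambda^3/\eta)$ draws and negligible failure probability, one can find $\theta\in\Theta'$ with $D(\theta)\le\min_{\Theta'}D+\eta$.*

PROOF. Put $g=D-\min_{\Theta'}D$ and $\kappa=10^{-3}$. Start with $p_0=1$ on $\Theta'$. At step $i$, let $\theta_i$ be the mean of the density proportional to $p_{i-1}$, draw $T_i$ from $P_{\theta_i}$, and set
$$p_i(\theta)=\frac{p_{i-1}(\theta)}{1-\kappa+\kappa e^{(\theta-\theta_i)\cdot T_i}}.$$
Each $p_i$ is log-concave. By Proposition 2 in the appendix, its integral does not increase with $i$.

Let $\alpha=\eta/200$, and let $\Theta''$ be $\Theta'$ shrunk by the factor $\alpha/B$ toward a minimizer of $g$. Then $g\le\alpha$ on $\Theta''$. For $\theta\in\Theta''$, the conditional mean of the denominator above is
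$$1-\kappa+\kappa\frac{c(\theta)}{c(\theta_i)}\le e^{-\kappa y_i},\qquad y_i=1-e^{\alpha-g(\theta_i)}.$$
Therefore $\exp(\kappa\sum_{i\le n}y_i)/p_n(\theta)$ has expectation at most one. The average of $p_n$ over $\Theta''$ is at most $(B/\alpha)^d$, so the average of $1/p_n$ is at least $(\alpha/B)^d$. Markov's inequality now gives, with negligible failure probability,
$$\kappa\sum_{i\le n}y_i\le d\log(B/\alpha)+C\Lambda .$$

Call a point good if $g\le\eta/4$. Always $y_i\ge-\eta/100$, and $y_i\ge\eta/5$ if $\theta_i$ is not good. Hence for $n=\lceil Cd\Lambda/\eta\rceil$ at least three quarters of the $\theta_i$ are good.

Sample $\lceil C\Lambda\rceil$ candidates from this list. Except with negligible probability, a majority are good. Compare all ordered pairs by Lemma 1, with $\tau=\eta/100$ and $\xi=C\Lambda$. Return a candidate $\theta$ for which $R(\theta,\theta')\le\eta/2$ for a majority of the candidates $\theta'$.

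Two good points are close and have $H^2\le\eta/4$, so every good candidate qualifies. Conversely, a qualifying $\theta$ passes the comparison with some good $\theta'$. If $g(\theta)>\eta$, then $H^2\le g(\theta)$ by (2), and Lemma 1 gives $g(\theta)\le0.76\eta+0.1g(\theta)$, a contradiction. □

### 2.3 Choosing Coordinates

**Lemma 3** *Let $q$ be a known continuous convex function on $\Theta$, let $\gamma'\in\{\gamma/2,\gamma\}$, and let $r\ge e^{-C\Lambda}(\max q-\min q)$. With $O(d\Lambda^4)$ draws and negligible failure probability, one can find $\theta$ with*
$$D(\theta)\le2\gamma',\qquad q(\theta)\le\min\{q(\theta'):D(\theta')\le\gamma'\}+r.$$

PROOF. Run all maximizations and comparisons with error at most $\gamma'/10$. First obtain $\theta_0$ by applying Lemma 2 to $\Theta$. Bisect $[\min q,\max q]$, starting with $\theta_0$ as the stored point. At a midpoint $\rho$, apply Lemma 2 to $\{q\le\rho\}$ to get $\theta$. If $R(\theta,\theta_0)\le3\gamma'/2$, store $\theta$ and keep the lower half. Otherwise keep the upper half.

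The stored point always has $D\le2\gamma'$, and its value of $q$ is at most the upper endpoint. The lower half is kept whenever $\rho\ge\min\{q:D\le\gamma'\}$. So $O(\Lambda)$ steps suffice. □

The next lemma uses the greedy construction of Betke and Henk (1993).

**Lemma 4** *With $O(d\Lambda^4)$ draws and negligible failure probability, one can find affine coordinates on $\mathbb R^k$ in which $\mathcal S$ lies in the unit ball and contains the concentric ball of radius $1/C$.*

PROOF. By convexity, $w_{\mathcal S}\ge(\gamma/B)w_{A\Theta}$, and the widths of $\{F\le\gamma/2\}$ are at least half those of $\mathcal S$. Given $u\ne0$, apply Lemma 3 with $q=\mp u\cdot A\theta$, $\gamma'=\gamma/2$ and $r=\gamma w_{A\Theta}(u)/(8B)$. This gives $\phi^\pm\in\mathcal S$ with $u\cdot(\phi^+-\phi^-)\ge w_{\mathcal S}(u)/4$.

Do this $k$ times, choosing $u_i$ orthogonal to the earlier differences $e_j=\phi_j^+-\phi_j^-$. The $e_j$ form a basis. If $\sum z_je_j\in\mathcal S-\mathcal S$, taking inner products with $u_i$ gives $|z_i|\le4+4\sum_{j>i}|z_j|$. Hence $\sum|z_j|\le5^k$.

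Use this basis, with the origin at the average of the $2k$ points. Then $\mathcal S$ contains the cube $[-1/(2k),1/(2k)]^k$ and lies in the ball of radius $5^k$. Rescaling finishes the proof. □

In these coordinates a Hausdorff error $O(\epsilon)$ gives (1), after dividing $\epsilon$ by a constant.

## 3 Rates of Convergence

### 3.1 Support Regions

Use the coordinates of Lemma 4, and let $\Sigma$ be the sphere of radius $2$ about the origin. We shall recover $\mathcal S$ from the distances $\rho_u=\operatorname{dist}(u,\mathcal S)\in[1,3]$ for $u$ in a $\sqrt\epsilon$-net of $\Sigma$.

Spending $\epsilon^{-2}$ draws on each net point would cost $\epsilon^{-(k+3)/2}$. We instead compare each point with a neighbor in a coarser net, as in multilevel Monte Carlo (Heinrich, 2001). The difficulty is that neighboring distributions can be far apart where the likelihood is steep. There, however, a larger error in the likelihood can be tolerated. The next lemma shows that one quantity $\Delta$ controls both effects.

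Put
$$G_u(\rho)=\min\{D(\theta):\theta\in\Theta,\ |A\theta-u|\le\rho\},$$
with value $\infty$ if the set is empty. This function is convex and nonincreasing. Call $\theta$ a *marker* for $v\in\Sigma$ if $D(\theta)\le\gamma$ and $|A\theta-v|\le\rho_v+5\epsilon$.

**Lemma 5** *Let $u\in\Sigma$, $\epsilon\le\delta\le1$ and $\rho\ge\rho_u+\delta$. Let $\theta^*$ attain $G_u(\rho)$, and put $\Delta=\gamma-G_u(\rho)$. Then*

(a) *$\Delta\ge\gamma\delta/2$;*

(b) *if $|A\theta-u|\le\rho$, then $2H^2(\theta,\theta^*)\le D(\theta)-G_u(\rho)$;*

(c) *if $\theta$ is a marker for $v$, then $2H^2(\theta,\theta^*)\le\Delta(10+|u-v|^2/\delta)$.*

PROOF. Part (a) follows from convexity, $G_u(\rho_u)\le\gamma$ and $G_u(\rho_u+2)=0$.

To the right of $\rho$, the slope of $G_u$ is at least $-\Delta/\delta$. Suppose $|A\theta-u|\le\rho+x$ with $x\ge0$. At the midpoint of $\theta$ and $\theta^*$, the value of $D$ is at least $G_u(\rho+x/2)$. So (2) gives
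$$2H^2(\theta,\theta^*)\le D(\theta)-G_u(\rho)+x\Delta/\delta. \tag{4}$$
The case $x=0$ is (b).

For (c), put $f(z)=|z-A\theta|-\operatorname{dist}(z,\mathcal S)$, which is nonnegative because $A\theta\in\mathcal S$. The distance function is convex, and $|y+z|+|y-z|\le2|y|+|z|^2$ when $|y|\ge1$. Therefore
$$f(u)\le f(u)+f(2v-u)\le2f(v)+|u-v|^2\le10\epsilon+|u-v|^2.$$
Apply (4) with $x=9\epsilon+|u-v|^2$. □

**Theorem 1** *In the setting of Section 1, for $1\le k\le d$,*
$$N_{\mathcal S}\lesssim\epsilon^{-2}+d\,\Lambda^6\epsilon^{-(k+1)/2}.$$

PROOF. Let $r_i=2^{-i}$, and let $I$ be the first index with $r_I\le\sqrt\epsilon$. Thus $r_i^2\ge\epsilon/4$ for $i\le I$. Form a tree whose nodes at level $i=1,\dots,I$ are the points of an $r_i$-net of $\Sigma$ of size $O(2^{i(k-1)})$. A node at level $i\ge2$ has a parent within distance $r_{i-1}$. The nodes at level one are children of a root.

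Let $\zeta$ be a small constant. Run every maximization below with accuracy $\zeta\epsilon$. Give the root a point $\theta_0$ with $D(\theta_0)\le\zeta\epsilon$, and the estimate $\hat D_0=0$.

*The procedure.* Consider a node $u$ at level $i$ whose parent $p$ already has a point $\theta_p$ and an estimate $\hat D_p$. We maintain an interval for $\rho_u$, initially $[1,3]$. Write it as $[\rho-2\delta,\rho+2\delta]$. While $\delta\ge\epsilon$, do the following.

1. If $\{\theta\in\Theta:|A\theta-u|\le\rho\}$ has empty interior, reject $\rho$.
2. Otherwise apply Lemma 2 to this set to get $\theta$. Compute $R(\theta,\theta_p)$ with
$$\tau=\frac{\zeta^2\delta^2}{\delta+r_i^2},\qquad \xi=C\big(i+\log(\delta/\epsilon)\big).$$
Accept $\rho$ if $\hat D_p+R(\theta,\theta_p)\le\gamma$, and reject it otherwise.
3. Remove the top quarter of the interval after an acceptance, and the bottom quarter after a rejection.

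The final interval has length less than $4\epsilon$. Apply Lemma 2 once more, with radius equal to its right endpoint plus $\epsilon$, to get $\theta_u$. Put $\hat D_u=\hat D_p+R(\theta_u,\theta_p)$, where this comparison uses
$$\tau_i=\frac{\zeta^2\epsilon^2}{i^4r_i^2},\qquad\xi=Ci.$$

The values of $\delta$ form a geometric sequence. So for large $C$ the failure probabilities of all these comparisons sum to at most $0.1$. Assume that none fails.

*Correctness.* We show by induction on the level that the interval always contains $\rho_u$ and that $\theta_u$ is a marker for $u$.

Let $u_j$ be the ancestor of $u$ at level $j<i$. For $j\ge1$ we have $|u-u_j|\le2r_j$. Hence, for any $\delta,\theta^*,\Delta$ as in Lemma 5,
$$H^2(\theta_{u_j},\theta^*)\lesssim\Delta\,(\delta+r_j^2)/\delta. \tag{5}$$
This also holds for the root, by Lemma 5(a) and $H\le1$.

First take $\delta=\epsilon$ and radius $\rho_u+\epsilon$, and write $\Delta_u$ for the resulting $\Delta$. The triangle inequality gives
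$$H(\theta_{u_j},\theta_{u_{j-1}})\lesssim r_j\sqrt{\Delta_u/\epsilon}.$$
These two points are close, and $\epsilon\lesssim\Delta_u$. So the comparison on this edge has error $O(\zeta\Delta_u/j^2)$. Summing along the path, for small $\zeta$,
$$|\hat D_p-D(\theta_p)|\le\Delta_u/4. \tag{6}$$

Now consider a test with $\rho\ge\rho_u+\delta$, and put $\Delta=\gamma-G_u(\rho)\ge\Delta_u$. The point found satisfies $D(\theta)\le\gamma-3\Delta/4$, so it is close to $\theta_p$. By Lemma 5(b) and (5),
$$H^2(\theta,\theta_p)\lesssim\Delta(\delta+r_i^2)/\delta.$$
The comparison error is therefore $O(\zeta\sqrt{\Delta\delta}+\zeta^2\delta)$, which is at most $\Delta/4$ by Lemma 5(a). With (6), this shows that $\rho$ is accepted.

Next consider a test with $\rho\le\rho_u-\delta$ that reaches step 2. Then $G_u$ is finite on both sides of $\rho_u$, so it is continuous there and $G_u(\rho_u)=\gamma$. Use Lemma 5 at radius $\rho_u+\delta$. Convexity gives
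$$\Delta':=D(\theta)-\gamma\ge\Delta\ge\Delta_u,$$
and Lemma 5(b) gives $H^2(\theta,\theta^*)\le\Delta'$. The preceding calculation shows that the comparison is either infinite or has error at most $\Delta'/4$. With (6), this shows that $\rho$ is rejected.

Thus step 3 never discards $\rho_u$. The last radius lies in $[\rho_u+\epsilon,\rho_u+5\epsilon]$, so $D(\theta_u)\le\gamma-\Delta_u+\zeta\epsilon\le\gamma$. Hence $\theta_u$ is a marker, which completes the induction.

Return any compact convex subset $\hat{\mathcal S}$ of the unit ball whose distance from each node at level $I$ lies in that node's final interval. The set $\mathcal S$ is one such set. Proposition 1, applied in both directions, gives $|\sigma_{\hat{\mathcal S}}-\sigma_{\mathcal S}|\le5\epsilon$ on unit vectors.

*Cost.* Summing over $\delta$, the tests at a node of level $i$ use $O(ir_i^2/\epsilon^2)$ draws for comparisons. The last comparison uses $O(i^5r_i^2/\epsilon^2)$. All comparisons together therefore cost at most
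$$C\epsilon^{-2}\sum_{i\le I}i^5\,2^{i(k-3)}.$$
This is $O(\epsilon^{-2})$ for $k\le2$ and $O(\Lambda^6\epsilon^{-(k+1)/2})$ for $k\ge3$. There are also $O(\Lambda^2\epsilon^{-(k-1)/2})$ maximizations, each costing $O(d\Lambda^3/\epsilon)$. □

### 3.2 Profile Likelihoods

A hypograph is a support region in a family with one more parameter.

**Theorem 2** *In the setting of Section 1, for $1\le k\le d$,*
$$N_{\mathcal H}\lesssim\epsilon^{-2}+d\,\Lambda^6\epsilon^{-(k+2)/2}.$$

PROOF. Append a coordinate equal to $1$ to every draw. This simulates the family with parameter $(\theta,y)\in\Theta\times[0,\gamma]$ and normalizer $e^yc(\theta)$. Its log likelihood has range at most $B+\gamma$. Its support region for $(A\theta,y)$ is $\{(\phi,y):0\le y\le\gamma-F(\phi)\}$, a translate of $\mathcal H$. Apply Theorem 1. □

### 3.3 The Full Likelihood

When $k=d$, Theorem 2 can be improved. We use the Monte Carlo log likelihood of Geyer and Thompson, which up to an additive constant is $-\log c_n$, where
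$$c_n(\theta)=\frac1n\sum_{i=1}^n\frac{h_\theta(T_i)}{h_\psi(T_i)} \tag{7}$$
and the $T_i$ are drawn from $P_\psi\propto h_\psi\,d\mu$. Our $h_\psi$ is an umbrella mixture (Torrie and Valleau, 1977) of members of the family on the boundary of a rough support region.

**Theorem 3** *In the setting of Section 1, for $k=d$,*
$$N_{\mathcal S}\le N_{\mathcal H}\lesssim\epsilon^{-2}+\epsilon^{-(d+1)/2}\log(1/\epsilon)+\Lambda^4\epsilon^{-(d-1)/2}.$$
*The bound is attained by (7), with $h_\psi$ and the domain of $\theta$ chosen by a pilot run.*

PROOF. The first inequality holds because $\mathcal S$ is a projection of $\mathcal H$. Reparametrize by the coordinates of Lemma 4, and normalize $\mu$ so that $c(0)=1$.

*The pilot run.* For each $v$ in a $\sqrt\epsilon$-net of $\Sigma$, apply Lemma 3 with $q(\theta)=|\theta-v|$, $\gamma'=\gamma$ and $r=\epsilon$. This costs $O(\Lambda^4\epsilon^{-(d-1)/2})$ draws. Let $L$ be the convex hull of the resulting points, intersected with the unit ball. By Proposition 1,
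$$(1-C\epsilon)\mathcal S\subset L\subset\{D\le2\gamma\}.$$
In particular $e^{-\gamma}\le c\le e^{2\gamma}$ on $L$. Put $L'=(1-C\epsilon)L$, with $C\ge1$ large enough that $\sigma_{L'}(t)\le\sigma_L(t)-\epsilon|t|$.

*The importance distribution.* Let $\pi$ be the law of the point of $L$ nearest to a uniform point of $\Sigma$, and set
$$h_\psi=\int h_\theta\,\pi(d\theta).$$
Its normalizer $Z$ lies in $[e^{-\gamma},e^{2\gamma}]$.

We can draw exactly from $P_\psi$ as follows. Draw $\theta$ from $\pi$. With $\theta'=0$ in (3), single draws give coins with success probabilities $a$ and $b$, where $a/b=c(\theta)$ and $b\ge\beta$. Put $\beta'=\beta/2$. Fact 1 in the appendix gives a coin with probability $(1-b)/(1-\beta')$ at bounded expected cost. Toss this coin $j$ times, where $j\ge0$ has probability $\beta'(1-\beta')^j$. All the tosses succeed with probability $\beta'/b$.

Accept $\theta$ if they all succeed and one $a$-coin succeeds. This has probability $\beta'c(\theta)$. A fresh draw from an accepted $P_\theta$ has law $P_\psi$, and its expected total cost is $O(1)$.

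*The weights.* Let $m(t)=\min(1+|t|,1/\epsilon)$. Apply Proposition 1 to $L$ with $r^2=1/(4m(t))$. A cap of radius $r$ has probability at least $r^{d-1}/C$, and $|t|r^2\le1+\epsilon|t|$. Thus, for $\theta\in L'$ and $z=\theta\cdot t$,
$$W_\theta(t):=\frac{h_\theta(t)}{h_\psi(t)}\lesssim m(t)^{(d-1)/2}e^{z-\sigma_{L'}(t)}. \tag{8}$$
Since $|t|\lesssim\sigma_{L'}(t)$ and $z_+\le\sigma_{L'}(t)$, we have
$$m(t)\lesssim1+(\sigma_{L'}(t)-z_+)+\min(z_+,1/\epsilon),$$
and consequently
$$m(t)e^{z-\sigma_{L'}(t)}\lesssim1+\min(z_+,1/\epsilon). \tag{9}$$

Define
$$\Delta(\theta)=c(\theta)-c((1-\epsilon)\theta)+2\epsilon=\int e^z(1-e^{-\epsilon z})\,d\mu+2\epsilon.$$
The integrand is at least $-\epsilon$ for $z<0$, and at least $\frac12e^z\min(\epsilon z,1)$ for $z\ge0$. As $\mu$ has mass one, (9) gives
$$\Delta(\theta)\ge\epsilon,\qquad\int m(t)e^{z-\sigma_{L'}(t)}e^z\,d\mu\lesssim\Delta(\theta)/\epsilon. \tag{10}$$

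*The uniform error.* The functions $W_\theta/\Delta(\theta)$, $\theta\in L'$, are a fixed nonnegative function times exponentials of affine functions. They therefore form a VC-subgraph class of index $O(1)$, and so do their restrictions to any fixed set.

For $d\ge3$, (8) and (10) bound both their suprema and their second moments under $P_\psi$ by $C\epsilon^{-(d+1)/2}$. By Fact 2, the expected uniform deviation of their sample means is smaller than any prescribed constant when $n\ge C\epsilon^{-(d+1)/2}\log(1/\epsilon)$.

For $d\le2$, restrict to each set $\{2^j\le m(t)<2^{j+1}\}$. There the supremum is $O(2^{j/2}/\epsilon)$ and the second moment is $O(2^{-j/2}/\epsilon^2)$. Fact 2 bounds the total expected deviation by
$$C\sum_{j\ge0:\,2^j\le1/\epsilon}\left(\frac{2^{-j/4}\sqrt{j+1}}{\epsilon\sqrt n}+\frac{2^{j/2}(j+1)}{\epsilon n}\right),$$
which is small when $n\ge C\epsilon^{-2}$.

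In either case, with probability at least $0.9$, $|Zc_n-c|\le\Delta$ throughout $L'$. By convexity of $c$,
$$c((1-\epsilon)\theta)-2\epsilon\le Zc_n(\theta)\le c((1+\epsilon)\theta)+2\epsilon,\qquad\theta\in L'. \tag{11}$$

*The hypograph.* For $\theta\in\mathcal S$, the point $\theta'=(1-C\epsilon)\theta$ lies in $L'$, and (11) and convexity give $Zc_n(\theta')\le c(\theta)+O(\epsilon)$. Together with the left side of (11), this gives $Z\min_{L'}c_n=c(\hat\theta)+O(\epsilon)$. So $D_n=\log(c_n/\min_{L'}c_n)$ satisfies
$$D_n(\theta')\le D(\theta)+O(\epsilon)\quad(\theta\in\mathcal S),\qquad D((1-\epsilon)\theta)\le D_n(\theta)+O(\epsilon)\quad(\theta\in L').$$

Return the hypograph of $-D_n$ over $L'$, cut off at depth $\gamma$. Each point of either hypograph is within $O(\epsilon)$ of the other one cut off at depth $\gamma+O(\epsilon)$. Shrinking toward the highest point removes the extra depth and moves points by $O(\epsilon)$. The Hausdorff error is thus $O(\epsilon)$, and $\mathcal H$ contains a ball of radius $1/C$.

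Finally, stopping the sampler after $Cn$ draws adds at most $0.1$ to the failure probability. □

REMARK. For fixed $B$ and $d\ge3$, the error after $n$ draws is $O\big((\log n/n)^{2/(d+1)}\big)$. The same rate occurs when a smooth convex body is approximated by the convex hull of uniform random points (Bárány, 1989).

## 4 Lower Bounds

### 4.1 Families with Rare Extreme States

The hard families have many rare states, each affecting the likelihood near only one boundary point of $\Theta$. Further states hide them from simulations outside $\Theta$. The normalizer is finite on all of $\mathbb R^d$, and the procedure may simulate anywhere.

Let $s\in\{k,k+1\}$ with $s\le d$, and put $m=d-s$. Write $\theta=(z,\nu)\in\mathbb R^s\times\mathbb R^m$, and let a bar denote the average of $m$ coordinates. Take
$$\Theta=\{|z|\le1,\ \nu\ge0,\ \bar\nu\le2\},$$
and let $A$ select the first $k$ coordinates.

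Let $\eta$ be small and $M$ large. Choose unit vectors $v_1,\dots,v_K$ at mutual distance at least $C/\sqrt M$, with $K\gtrsim M^{(s-1)/2}$, and put $a_j(z)=e^{M(v_j\cdot z-1)}$. On the unit ball $a_j(z)\le e^{-M|z-v_j|^2/2}$. By a packing bound we can choose $C$ so that, at every such $z$, the $a_j(z)$ other than that of a nearest $v_j$ sum to at most $10^{-3}$.

The unknowns are vectors $U_j\in[0,\infty)^m$ with $\bar U_j\le2$. Define
$$c(\theta)=e^{q(z)+\eta\bar\nu}\left[1+V(\theta)+\eta\sum_{j=1}^Ka_j(z)\,\frac1m\sum_{i=1}^mU_{ji}e^{-\nu_i}\right]. \tag{12}$$
If $m=0$, the inner average is a scalar $U_j\in\{0,1\}$ and $\bar\nu=0$. The function $q$ will be $\gamma|z|^2$, $\gamma(1-z_s)$ or $0$. The function $V$ will be a known finite sum of exponentials of affine functions. So (12) is the Laplace transform of a convolution of two positive measures. A draw from $P_\theta$ is obtained by selecting a term in the brackets with probability proportional to its size, and adding independent noise of known law to the corresponding atom.

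To choose $V$, put $\lambda_j(\theta)=\eta a_j(z)\max_ie^{-\nu_i}$, the maximum being $1$ if $m=0$. Then
$$\sum_j\lambda_j(\theta)\le2\eta\,e^{(M+1)\operatorname{dist}(\theta,\Theta)}.$$
Take a polytope $\{\max_i\alpha_i\le0\}$, with $\alpha_i$ affine, that contains $\Theta$ in its interior and lies within $1/(2M+2)$ of it. Set $V=\sum_ie^{M'\alpha_i}$. For large $M'$ we have $V\le\eta^2$ on $\Theta$, and $V\ge e^{(M+1)\operatorname{dist}(\theta,\Theta)}$ wherever the distance is at least $1/(M+1)$. Hence
$$\sum_j\lambda_j(\theta)\le6\eta\,(1+V(\theta))\quad\text{for all }\theta\in\mathbb R^d. \tag{13}$$

We next minimize over $\nu$. Let $g(x)=\min_{y\ge0}(y+xe^{-y})$. This equals $x$ for $x\le1$ and $1+\log x$ for $x\ge1$. Put
$$\Phi_j=\frac1m\sum_ig(U_{ji}),\qquad\Psi(z)=\min_{\nu:(z,\nu)\in\Theta}\log c(z,\nu)-q(z),$$
with $\Phi_j=U_j$ if $m=0$. The minimizers $\nu_i=\log_+U_{ji}$ satisfy $\bar\nu\le2$. Expanding the logarithm in (12), we obtain $0\le\Psi\le3\eta$ and
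$$\begin{aligned}|\Psi(z)-\eta\Phi_j|&\le0.005\,\eta&&\text{if }|z-v_j|\le1/(1000M),\\ \Psi(z)&\le0.005\,\eta&&\text{if }|z-v_j|\ge1/2\text{ for all }j.\end{aligned} \tag{14}$$
The range of $\log c$ on $\Theta$ is at most $2\gamma+5\eta\le B$.

**Lemma 6** *Let $b_1,\dots,b_K$ be independent fair bits. Suppose that a procedure making $n$ draws from (12) identifies all of them with probability at least $2/3$.*

(a) *If every coordinate of $U_j$ equals $b_j$ and $K$ is large, then $n\gtrsim K\log K/\eta$.*

(b) *If $m\ge m_0$ and the $U_j$ are drawn independently from the laws $\pi_{b_j}$ of Proposition 3, then $n\gtrsim Km/(\eta\log^2m)$.*

PROOF. Given the $U_j$, let $\Pi_{ji}$ be independent Poisson processes of rates $U_{ji}/m$. If $m=0$, use one process of rate $U_j$. The processes in group $j$ share a clock.

To generate a draw at $\theta$, advance clock $j$ from its current reading at speed $\lambda_j(\theta)$. Retain each point of $\Pi_{ji}$ with probability $e^{-\nu_i}/\max_{i'}e^{-\nu_{i'}}$. At the same time run an independent exponential alarm of rate $1+V(\theta)$, representing the known terms of (12). Stop at the first retained point or at the alarm. By the strong Markov property, this selects each term with the correct probability.

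The mean duration of a draw is at most $1/(1+V(\theta))$. So by (13) the final clock readings $\omega_j$ satisfy
$$E\sum_j\omega_j\le6\eta n. \tag{15}$$

(a) Reveal every process up to its final reading. The likelihood factorizes over $j$, so the bits are conditionally independent. If group $j$ has shown no point, the odds that $b_j=1$ are $e^{-\omega_j}$.

With probability at least $0.8$, at least $K/3$ bits are zero and $\sum\omega_j\le60\eta n$. In that case at least $K/6$ groups show no point and have $\omega_j\le360\eta n/K$. If this bound is at most $\frac12\log K$, the success probability is at most $0.2+(1+K^{-1/2})^{-K/6}$, which is less than $2/3$.

(b) Let $\omega^*$ be as in Proposition 3. If $n\le K\omega^*/(120\eta)$, then by (15) some fixed $j$ has $P(\omega_j>\omega^*)\le0.05$. Stop the procedure if clock $j$ passes $\omega^*$. The guess of $b_j$ then depends only on group $j$ up to time $\omega^*$ and on variables independent of that group and its bit. The counts are sufficient for this group, so by Proposition 3 the guess is right with probability at most $0.52$. The original procedure is right with probability at most $0.57$. □

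### 4.2 Optimality of the Rates

**Theorem 4** *In the setting of Section 1, let $s=k$ for $N=N_{\mathcal S}$, and let $s=\min(k+1,d)$ for $N=N_{\mathcal H}$. Then*
$$N\gtrsim\epsilon^{-2}+\left(\frac{d}{\log^2(2d)}+\log\frac1\epsilon\right)\epsilon^{-(s+1)/2}.$$

PROOF. For the first term, take $c(\theta)=1+be^{\theta_1}$ on $[0,\gamma+1]^d$, with $b=1$ or $b=1+C\epsilon$, and let $A$ select the first $k$ coordinates. The likelihood interval for $\theta_1$ ends at $\log(e^\gamma+(e^\gamma-1)/b)$. For large $C$, an $\epsilon$-approximation therefore identifies $b$. At every $\theta$ the two Bernoulli laws have Kullback–Leibler divergence $O(\epsilon^2)$. The chain rule and Pinsker's inequality give $N_{\mathcal H}\ge N_{\mathcal S}\gtrsim\epsilon^{-2}$.

For the second term use (12), with $\eta=C_1\epsilon$ for a large constant $C_1$, and $M=\gamma/(3000\eta)$. The first line of (14) then holds within distance $3\eta/\gamma$ of $v_j$.

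*Support regions.* Take $s=k$ and $q(z)=\gamma|z|^2$. By (14) at $z=0$, the minimum of $\log c$ lies in $[0,0.005\eta]$. Therefore
$$|F((1-x)v_j)-\gamma(1-x)^2-\eta\Phi_j|\le0.01\eta,\qquad0\le x\le3\eta/\gamma.$$
The region $\mathcal S$ contains the ball of radius $1/2$. Its boundary in direction $v_j$ is at distance $1-\eta(\Phi_j+e_j)/(2\gamma)$ from the origin, where $|e_j|\le0.02$. Since $N_{\mathcal H}\ge N_{\mathcal S}$, this case also covers $N_{\mathcal H}$ when $k=d$.

*Profiles with $k<d$.* Take $s=k+1$ and $q(z)=\gamma(1-z_s)$. Choose the $v_j$ with last coordinate $v_{js}\in[1/2,3/4]$. By (14) at the pole, the minimum of $\log c$ again lies in $[0,0.005\eta]$.

Let $\phi_j$ be the first $k$ coordinates of $v_j$. Since $0\le\Psi\le3\eta$, the minimization over $z_s$ defining $F(\phi_j)$ can be restricted to $z_s\ge v_{js}-3\eta/\gamma$. Hence
$$|F(\phi_j)-\gamma(1-v_{js})-\eta\Phi_j|\le0.01\eta.$$
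Also $F(\phi)\le\gamma(1-\sqrt{1-|\phi|^2})+3\eta$ for $|\phi|\le1$. So $\mathcal H$ contains a ball of radius $1/C$ about $(\phi_j,-3\gamma/4)$.

*Decoding.* In either case, consider two families whose values of $\Phi_j$ differ by at least $1/8$. Their target sets have diameter $O(1)$ and contain a common ball of radius $1/C$. Along a ray from its center, their boundaries differ by at least $\eta/C$. In the direction of an outer normal at the nearer boundary point, their support functions therefore differ by at least $\eta/C$. For large $C_1$, no set is an $\epsilon$-approximation of both.

In both parts of Lemma 6, the values of $\Phi_j$ belonging to the two values of $b_j$ are separated by at least $1/8$. So a successful approximation determines every bit. Since $K/\eta\gtrsim\epsilon^{-(s+1)/2}$, part (a) gives the logarithmic term when $s\ge2$, and part (b) gives the term in $d$ when $m\ge m_0$. In the remaining cases these terms are dominated by bounds already proved. □

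### 4.3 Uniform Approximation

The horizontal tolerance in (1) cannot be dropped.

**Theorem 5** *Let $2\le k\le d$. There is $\epsilon_0>0$, depending only on $k$ and $\gamma$, such that no finite number of draws suffices to return, for every family of Section 1 and with probability at least $2/3$, a function $\hat F$ with $\sup_{\mathcal S}|\hat F-F|\le\epsilon_0$.*

PROOF. Use (12) with $s=k$, $q=0$, the weights of Lemma 6(a), and a fixed small $\eta\le\gamma/3$. Then $\mathcal S$ is the unit ball, and $|F(v_j)-\eta b_j|\le0.01\eta$ by (14). Accuracy $\epsilon_0=\eta/4$ determines every bit, so $n\gtrsim K\log K/\eta$. Let $M$, and hence $K$, tend to infinity. □

## 5 Discussion

Geyer used hypoconvergence because it requires few assumptions and carries over to profiles and level sets. The results here give another reason to use it. Across exponential families it admits a uniform finite sample size, while approximation in the supremum norm does not.

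The upper bounds need no good starting value and no bound on importance weights or Fisher information. They were proved for exact draws. Suppose each of $N$ draws is replaced by the output of a Markov chain whose conditional law is within $\delta/N$ of its target in total variation. A coupling then shows that the failure probability increases by at most $\delta$. We make no claim about the mixing time this requires, or about the arithmetic cost of the procedures.

The lower bounds are worst-case statements, and the hard family depends on $\epsilon$. They do not conflict with a central limit theorem for a fixed family. They cover every adaptive use of draws from members of the family, including mixtures formed by choosing the parameter at random. They do not cover a sampler for arbitrary functions $h_\psi$, or methods that use the structure of $\mu$. The optimal rates with such a sampler remain open here, as do the exact logarithmic factors when $k<d$.

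## A Appendix

### A.1 Convex Sets and Log-Concave Laws

The first proposition is the argument behind the polytope approximations of Dudley (1974) and Bronshteyn and Ivanov (1975).

**Proposition 1** *Let $E$ be a compact convex subset of the unit ball and $n$ a unit vector. There is $u\in\Sigma$ with the following property. If $v\in\Sigma$, $|v-u|\le r\le1/2$ and $|z-v|\le\operatorname{dist}(v,E)+x$, then $n\cdot z\ge\sigma_E(n)-r^2-x$.*

PROOF. Let $p\in E$ attain $\sigma_E(n)$, and take $u=p+\lambda n\in\Sigma$ with $\lambda\ge1$. The component of $v-p$ along $n$ is at least $1/2$, and its orthogonal component has length at most $r$. So $|v-p|\le n\cdot(v-p)+r^2$. Now use $n\cdot z\ge n\cdot v-|v-p|-x$. □

We use three standard facts about log-concave laws (see Lovász and Vempala, 2007). Linear images are log-concave. Survival functions are log-concave. A nondegenerate log-concave variable exceeds its mean with probability at least $1/e$, which is a form of the inequality of Grünbaum (1960).

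**Proposition 2** *If $Z$ is log-concave with mean zero and $\kappa=10^{-3}$, then $E(1-\kappa+\kappa e^Z)^{-1}\le1$.*

PROOF. We may assume that $Z$ is nondegenerate. We must show that $Ef(Z)\ge0$, where $f(z)=(e^z-1)/(1-\kappa+\kappa e^z)$. This function is increasing and exceeds $-1.01$. It is convex up to $z_0=\log999<7$, with $f(0)=0$ and $f'(0)=1$. Hence $f(z)\ge z$ for $z\le z_0$. Also $f(z_0)>499$.

Put $p=P(Z>z_0)$. If $p\ge1/250$, then $Ef(Z)\ge499p-1.01>0$. Otherwise, log-concavity and $P(Z>0)\ge1/e$ give $P(Z>z_0+y)\le pe^{-y/2}$ for $y\ge0$. Then
$$Ef(Z)=E[f(Z)-Z]\ge(499-7)p-2p\ge0.\qquad\square$$

### A.2 Moment Matching

The following construction adapts the method of Wu and Yang (2016). The function $g$ is that of Section 4.1.

**Proposition 3** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, there are laws $\pi_0,\pi_1$ on $\{U\in[0,\infty)^m:\bar U\le2\}$ and a number $\omega^*\gtrsim m/\log^2m$ with these properties.*

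(a) *The values of $m^{-1}\sum_ig(U_i)$ under the two laws are separated by at least $1/8$.*

(b) *The two laws of a vector of conditionally independent Poisson counts with means $\omega^*U_i/m$ are within $0.03$ in total variation.*

PROOF. Let $\ell=\lceil\log_2(100m)\rceil$, $Q=60\ell^2$ and $\omega^*=m/(2Q)$. Suppose that a polynomial $p$ of degree at most $\ell$ were within $1/8$ of $g(x)/x$ on $[1,Q]$. Then $|p|\le9/8$ there, and $p(1)-p(10)>0.4$. But Markov's inequality for polynomials gives
$$|p'|\le\frac{2\ell^2}{Q-1}\cdot\frac98<0.04,$$
a contradiction.

By the Hahn–Banach theorem there are therefore two probability measures on $[1,Q]$ with the same first $\ell$ moments, under which the means of $g(x)/x$ differ by at least $1/4$. Multiply each by $1/x$ and put the missing mass at zero. The resulting laws have mean one and the same first $\ell$ moments. Their means of $g$ differ by at least $1/4$.

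The Poisson means $\omega^*U_i/m$ are at most $1/2$. Expanding the Poisson probabilities in powers of the mean, the terms of degree at most $\ell$ cancel. The two laws of one count are thus within $\frac12\sum_{j>\ell}1/j!\le2^{-\ell}$ in total variation. For $m$ independent coordinates the distance is at most $0.01$.

Both $U_i$ and $g(U_i)$ have variance at most $Q$. For large $m$, Chebyshev's inequality shows that, with probability at least $0.99$, $\bar U\le2$ and the average of the $g(U_i)$ is within $1/16$ of its mean. Let $\pi_0,\pi_1$ be the product laws conditioned on these events. Conditioning adds at most $0.02$ to the distance. □

### A.3 Two Quoted Results

**Fact 1** (Huber, 2016). *Let $\lambda>1$ and $\delta\in(0,1)$ be known, and suppose that $\lambda p\le1-\delta$. A coin with success probability $\lambda p$ can be simulated exactly from independent tosses of a $p$-coin, using at most $9.5\lambda/\delta$ tosses on average.*

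**Fact 2** (Giné and Guillou, 2001, Proposition 2.1). *Consider a pointwise measurable VC-subgraph class of functions bounded in absolute value by $b$, with second moments at most $v^2\le b^2$. For $n$ independent observations, the expected supremum of the absolute differences between sample and population means is at most*
$$C'\left(v\sqrt{\frac{\log(eb/v)}n}+\frac{b\log(eb/v)}n\right),$$
*where $C'$ depends only on the VC index.*
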